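\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Tail}{\mathcal{T}_g}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Exact deviation bounds for the norm of a random vector\\ under exponential moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $\log\E\exp\langle u,V^{-1}\xi\rangle\le\|u\|^2/2$ for $\|u\|\le g$. Let $Q$ be a linear map and $B=QV^2Q^\top$.
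Spokoiny (2023) bounded by $3e^{-x}$ the probability that $\|Q\xi\|$ exceeds the Gaussian quantile bound, for $x$ up to about $g^2/4$ when $g$ is large.
We remove the factor $3$ and replace $g^2/4$ by the optimal $g^2/2$.
We then solve the underlying extremal problem in the exponential zone.
For every $B$ and $g$, and all $z$ above an explicit threshold, the largest possible value of $\P(\|Q\xi\|\ge z)$ equals $(e^{g^2/2}-1)/(\Lambda_B(gz)-1)$.
Here $1/\Lambda_B(s)=\E e^{-s^2T/2}$, and $T$ is the exit time of Brownian motion from the ellipsoid defined by $B$.
For all levels $x$ we give a quantile function that is optimal up to a logarithmic shift of $x$, uniformly in $B$.
Bernoulli vector sums and empirical covariance matrices serve as illustrations.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 60E15. Secondary 60J65, 62E15.

\noindent\emph{Keywords:} quadratic forms, phase transition, extremal distribution, Brownian exit time.

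\tableofcontents

\section{Introduction}

Consider first a centered Gaussian vector $\xi$ in $\R^d$ with covariance $V^2$, and a linear map $Q\colon\R^d\to\R^q$.
The law of $\|Q\xi\|$ is determined by $B=QV^2Q^\top$. Laurent and Massart \cite{LM} showed that for $x>0$
\begin{equation}\label{eq:LM}
\P\bigl(\|Q\xi\|\ge z(B,x)\bigr)\le e^{-x},
\qquad
z^2(B,x)=\tr B+2\sqrt{x\tr B^2}+2x\|B\|.
\end{equation}
Hsu, Kakade and Zhang \cite{HKZ} proved that \eqref{eq:LM} stays true for every $\xi$ such that
\begin{equation}\label{eq:mgf}
\log\E\exp\langle u,V^{-1}\xi\rangle\le\|u\|^2/2
\end{equation}
for all $u\in\R^d$.
Their proof integrates the moment generating function against a Gaussian measure in $u$.
It breaks down if \eqref{eq:mgf} is available only on a ball $\|u\|\le g$, as happens for Poisson counts or empirical covariances.

This local condition was studied by Spokoiny and Zhilova \cite{SZ} and by Spokoiny \cite{Sp}.
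The main theorem of \cite{Sp} gives \eqref{eq:LM} with $3e^{-x}$ in place of $e^{-x}$, in a zone that ends near $x=g^2/4$ for large $g$.
Zhivotovskiy \cite[Proposition 3]{Zh} and Bahmani \cite[Theorem 1]{Ba} proved dimension-free bounds for vectors with sub-exponential or more general marginals.
These bounds lose a constant factor in the leading term, so they do not give \eqref{eq:LM}.
Liu, Power and Chen \cite{LPC}, following Altschuler and Talwar \cite{AT}, average the moment generating function over a sphere.
This needs only the local condition and gives accurate constants, but it is tied to the isotropic case $B=I$.
Khribch and Ch\'erief-Abdellatif \cite{KC} found the sharp convex-order comparison with the Laplace law for the same class in dimension one. They also showed that the comparison constant must grow with the dimension.

The present paper treats an arbitrary $B$ and an arbitrary $g>0$.
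First, \eqref{eq:LM} holds with no extra factor in a zone that contains the zone of \cite{Sp} and ends near $g^2/2$ for large $g$.
Second, we give a quantile function for which the worst-case deviation probability is $e^{-x}$ up to a factor of order $1+x$, at every level $x$.
Third, in the exponential zone we compute the worst case exactly:
\[
\max_{\xi}\ \P\bigl(\|Q\xi\|\ge z\bigr)=\frac{e^{g^2/2}-1}{\Lambda_B(gz)-1},
\]
where $\Lambda_B$ is defined through the Brownian exit time from an ellipsoid.
The exact value below an explicit threshold remains open here, unless $B$ is a multiple of a projector.
We also show that the linear bounds stated in \cite{Sp} for the exponential zone fail in high dimension, and we give corrected ones.

The explicit upper bounds rest on one inequality for $\E e^{\nu\|Q\xi\|}$, whose isotropic case is \cite[Lemma 2.1]{LPC}.
We prove it by testing $\xi$ against an independent copy of itself and using that powers of a scalar product are positive definite kernels.
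This positivity is the mechanism of the Welch bounds \cite{We}. Lata\l a and Nayar \cite{LN} used Hadamard powers in a related way to compare weak and strong moments.
The exact result follows the classical scheme for sharp Chebyshev inequalities, in which a majorant is matched with an extremal law; see \cite{MO}.
In our problem one Brownian exit distribution supplies both.

Section~\ref{sec:main} states and proves the general bounds.
Section~\ref{sec:bern} applies them to Bernoulli vector sums, and Section~\ref{sec:frob} to the empirical covariance.
Appendix~\ref{sec:app} contains a lower bound for Gaussian quadratic forms.

\section{Sharp deviation bounds under light exponential tails}\label{sec:main}

Throughout, $V$ is a positive definite $d\times d$ matrix, $Q\ne0$, and $\gamma$ denotes a standard Gaussian vector.
For $0<g<\infty$ we consider the following condition on a random vector $\xi$ in $\R^d$.
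\begin{description}
\item[(g)] \emph{Inequality \eqref{eq:mgf} holds for all $u\in\R^d$ with $\|u\|\le g$.}
\end{description}
Expanding at $u=0$ shows that (g) implies $\E\xi=0$ and $\Var(\xi)\le V^2$. It is therefore the same condition as in \cite{Sp}.

\subsection{Main results}

Write
\[
B=QV^2Q^\top,\qquad p=\tr B,\qquad v^2=\tr B^2,\qquad \lambda=\|B\|.
\]
Then $v^2\le p\lambda$ and $z(B,x)\le\sqrt p+\sqrt{2\lambda x}$.
For $x>0$ put
\begin{equation}\label{eq:mu}
\mu(x)=\frac{2\lambda\sqrt x}{v+2\lambda\sqrt x},
\qquad
R(x)=z(B,x)\sqrt{\mu(x)/\lambda}.
\end{equation}
The function $R$ increases continuously from $0$ to $\infty$.
Define $x_c$ by $R(x_c)=g$, and set $z_c=z(B,x_c)$.

\begin{theorem}\label{th:gauss}
Under {\rm(g)},
\begin{equation}\label{eq:gauss}
\P\bigl(\|Q\xi\|\ge z(B,x)\bigr)\le e^{-x},\qquad 0<x\le x_c.
\end{equation}
The end point of this zone satisfies
\begin{equation}\label{eq:xc}
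\frac12\Bigl(g-\sqrt{p/\lambda}\Bigr)_+^2\le x_c\le\frac{g^2}{2}.
\end{equation}
Moreover, $x\le x_c$ whenever $2x+2\sqrt x\,p/v\le g^2$.
\end{theorem}

\begin{remark}
The zone of \cite[Theorem 2.1]{Sp} is contained in ours for all $B$ and $g$.
To see this, let $\lambda=1$, $\mu=\mu(x)$ and $z=z(B,x)$.
That zone is given by $z\le\sqrt\rho\,(g/\mu-\sqrt{p/\mu})$ with $\rho\le1/2$, which implies $g\ge\mu z+\sqrt{\mu p}$.
Also $z\le\sqrt p\,(1+2\sqrt x/v)=\sqrt p/(1-\mu)$.
Hence $g\ge\sqrt\mu\,z\,(\sqrt\mu+1-\mu)>R(x)$.
\end{remark}

The next theorem covers the remaining values of $x$.

\begin{theorem}\label{th:lin}
Under {\rm(g)},
\begin{align}
\P\Bigl(\|Q\xi\|\ge z_c+\frac{z_c}{g^2}(x-x_c)\Bigr)&\le e^{-x}, && x\ge x_c,\label{eq:lin}\\
\P\Bigl(\|Q\xi\|\ge\sqrt{p\,(1+2x/g^2)}+\sqrt\lambda\,\Bigl(\frac g2+\frac xg\Bigr)\Bigr)&\le e^{-x}, && x>0.\label{eq:closed}
\end{align}
\end{theorem}

If $g^2\ge2p/\lambda$, the slope in \eqref{eq:lin} is at most $(1+2^{-1/2})\sqrt\lambda/g$, against $(1+\sqrt8)\sqrt\lambda/g$ in \cite{Sp}.
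For smaller $g$ the slope has to depend on $p$, as the following example shows.

\begin{example}\label{ex:sparse}
Let $\sigma\ge1$. Let $\varepsilon$ be a Bernoulli variable, independent of $\gamma$, with mean
\[
\delta_\sigma=\frac{e^{g^2/2}-1}{e^{\sigma^2g^2/2}-1}\ \ge\ (1-e^{-g^2/2})\,e^{-(\sigma^2-1)g^2/2}.
\]
Then $\xi=\varepsilon\sigma\gamma$ satisfies (g) with $V=I$.
Indeed, with $y=e^{\|u\|^2/2}$ the condition reads $\delta_\sigma(y^{\sigma^2}-1)\le y-1$ on $[1,e^{g^2/2}]$.
The left side is convex in $y$, and equality holds at both end points.

Take $\sigma=2$ and $Q=I_d$. For every fixed $K$ we have $\P(\|\xi\|>\sqrt d+K)\to\delta_2>0$ as $d\to\infty$.
So no bound of the form $\P(\|\xi\|>\sqrt d+K(g,x))\le3e^{-x}$ holds for all $d$ and $x$.
In particular, Theorems 2.2 and 2.4 and Corollary 2.3 of \cite{Sp} are not valid without a restriction on $p/\lambda$.
Their proof uses the identity \eqref{eq:ident} below without the factor $\mu$.
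\end{example}

We now turn to optimality. Define the worst-case tail
\[
\Tail(z)=\sup\bigl\{\P(\|Q\xi\|\ge z)\colon\ \xi\text{ satisfies (g)}\bigr\}.
\]
For $0\le\mu<1$ let $L(\mu)=-\frac12\log\det(I-\mu B/\lambda)$, and put
\begin{equation}\label{eq:zg}
z_g(B,x)=\min_{0<r\le g,\ 0<\mu<1}\ \sqrt{\frac\lambda\mu}\ \frac{x+r^2/2+L(\mu)}{r}.
\end{equation}
The minimum exists because the expression tends to infinity as $r\to0$, $\mu\to0$ or $\mu\to1$.
Dropping the constraint $r\le g$ gives $z_\infty(B,x)$, where $z_\infty^2(B,x)=\min_\mu 2\lambda\{x+L(\mu)\}/\mu$.
This is the Chernoff quantile bound for a Gaussian vector.

\begin{theorem}\label{th:opt}
There is an absolute constant $c_0>0$ such that for all $B$, $g$ and $x>0$
\begin{equation}\label{eq:opt}
c_0\,(1-e^{-g^2/2})\,\frac{e^{-x}}{1+x}\ \le\ \Tail\bigl(z_g(B,x)\bigr)\ \le\ e^{-x}.
\end{equation}
Let $\mu_\circ\in(0,1)$ solve $2\mu L'(\mu)=g^2$, and let $x_\circ=g^2/2-L(\mu_\circ)$.
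Then $z_g(B,x)=z_\infty(B,x)$ if and only if $x\le x_\circ$.
The transition point $z_\circ=z_g(B,x_\circ)$ satisfies $z_\circ^2=2\lambda L'(\mu_\circ)=\lambda g^2/\mu_\circ$.
\end{theorem}

\begin{remark}
Since $L(\mu)\ge\mu p/(2\lambda)$, definition \eqref{eq:zg} gives
\[
z_g(B,x)\ge\sqrt{p\,(1+2x/g^2)}\quad(x>0),
\qquad
z_g(B,x)\ge\sqrt\lambda\,\Bigl(\frac g2+\frac xg\Bigr)\quad(x\ge g^2/2).
\]
These are the two terms of \eqref{eq:closed}.
It also follows that the constant $1/2$ in \eqref{eq:xc} is optimal.
Fix $B$ and $\alpha>1/2$, and choose $\beta\in(1/2,\alpha)$ with $\beta+1/2>\sqrt{2\alpha}$.
For large $g$ we have $z(B,\alpha g^2)\le z_g(B,\beta g^2)$.
By \eqref{eq:opt}, $e^{\alpha g^2}\Tail\bigl(z(B,\alpha g^2)\bigr)\to\infty$ as $g\to\infty$.
So \eqref{eq:gauss} fails at $x=\alpha g^2$, even with an arbitrary constant in front of $e^{-x}$.
\end{remark}

Beyond the transition, $\Tail$ can be computed exactly.
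Let $W$ be a standard Brownian motion in $\R^q$ started at $0$, and define
\[
T=\inf\{t\colon\|B^{1/2}W_t\|=1\},
\qquad
\Lambda_B(s)=\frac{1}{\E\exp(-s^2T/2)}.
\]
For an arbitrary random vector $\xi$ and $r>0$ write
\[
M(r)=\sup_{\|u\|\le r}\E\exp\langle u,V^{-1}\xi\rangle .
\]

\begin{theorem}\label{th:exact}
\begin{enumerate}
\item[\rm(i)] For every random vector $\xi$ and all $r,z>0$,
\begin{equation}\label{eq:brown}
\P\bigl(\|Q\xi\|\ge z\bigr)\le\frac{M(r)-1}{\Lambda_B(rz)-1}.
\end{equation}
For every $C\in[1,\Lambda_B(rz)]$, equality holds for some symmetric $\xi$ with $M(r)=C$.
\item[\rm(ii)] Let $z_*^2=(1+4/g^2)(p+\lambda g^2+4\lambda)$. Then
\begin{equation}\label{eq:exact}
\Tail(z)=\frac{e^{g^2/2}-1}{\Lambda_B(gz)-1},\qquad z\ge z_*,
\end{equation}
and the supremum defining $\Tail(z)$ is attained.
\item[\rm(iii)] If $B/\lambda$ is a projector, then for all $z>0$
\[
\Tail(z)=\min\Bigl\{1,\ \inf_{0<r\le g}\frac{e^{r^2/2}-1}{\Lambda_B(rz)-1}\Bigr\}.
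\]
\end{enumerate}
\end{theorem}

Part (i) settles, for all $z$, the extremal problem under the weaker assumption $M(g)\le C$, which is condition (2.2) of \cite{Sp}.
For large $g$ the threshold in (ii) is comparable to the transition point.
Indeed, $z_\circ^2\ge\max\{p,\lambda g^2\}$, so $z_*\le\sqrt2\,(1+4/g^2)\,z_\circ$.
If $B/\lambda$ is a projector, then $z_\circ^2=p+\lambda g^2$ and the factor $\sqrt2$ can be dropped.

\begin{remark}
Let $E$ be a standard exponential variable, independent of $W$ and $\gamma$.
Then $1/\Lambda_B(s)=\P(T\le2E/s^2)$, and L\'evy's maximal inequality gives
\[
\P\bigl(\sqrt{2E}\,\|B^{1/2}\gamma\|\ge s\bigr)\le\frac1{\Lambda_B(s)}\le2\,\P\bigl(\sqrt{2E}\,\|B^{1/2}\gamma\|\ge s\bigr).
\]
Thus $1/\Lambda_B$ is, within a factor $2$, the tail of the norm of a multivariate Laplace vector.
\end{remark}

The upper bounds in Theorems~\ref{th:gauss}--\ref{th:opt} come from the following estimate of exponential moments.

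\begin{theorem}\label{th:exp}
For every random vector $\xi$, every $r>0$ and $0\le\nu<r/\sqrt\lambda$,
\begin{equation}\label{eq:exp}
\E\exp\bigl(\nu\|Q\xi\|\bigr)\le M(r)\,\det\bigl(I-\nu^2r^{-2}B\bigr)^{-1/2}.
\end{equation}
\end{theorem}

This inequality uses only one radius $r$, so it applies to other bounds on the moment generating function as well.
The applications below use the sub-gamma bound.

\begin{corollary}\label{cor:gamma}
Let $b>0$ and suppose that
\begin{equation}\label{eq:subgamma}
\log\E\exp\langle u,V^{-1}\xi\rangle\le\frac{\|u\|^2}{2(1-b\|u\|)},\qquad\|u\|<1/b.
\end{equation}
Then $\P\bigl(\|Q\xi\|\ge\{1+\Delta(b,x)\}\,z(B,x)\bigr)\le e^{-x}$ for all $x>0$, where
\begin{equation}\label{eq:Delta}
\Delta(b,x)=\min\Bigl\{\frac{bR(x)}2,\ \frac32(b^2x)^{1/3}+(b^2x)^{2/3}\Bigr\}.
\end{equation}
Here $R^2(x)\le2x+2\sqrt x\,p/v$.
\end{corollary}

\subsection{Proof of Theorem~\ref{th:exp}}\label{sec:norm}

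We begin with a normalization that is used in all proofs of this section.
Let $\lambda_1,\dots,\lambda_m$ be the nonzero eigenvalues of $B$.
Let $O$ be the $d\times m$ matrix whose columns are the corresponding orthonormal right singular vectors of $QV$.
The vector $\tilde\xi=O^\top V^{-1}\xi$ satisfies
\[
\|Q\xi\|^2=\sum_j\lambda_j\tilde\xi_j^{\,2},
\qquad
\langle u,\tilde\xi\rangle=\langle Ou,V^{-1}\xi\rangle .
\]
So $\tilde\xi$ inherits each of our moment conditions, with $V=I$.
Conversely, a vector $\tilde\xi$ in $\R^m$ lifts to $\xi=VO\tilde\xi$, and this preserves both (g) and $M(r)$.
All statements are also invariant under rescaling of $Q$, with $z$ and $\nu$ rescaled accordingly; for $\Lambda_B$ this is Brownian scaling.
We may therefore assume that $d=q=m$ and
\[
V=I,\qquad B=\diag(\lambda_1,\dots,\lambda_m),\qquad Q=B^{1/2},\qquad 0<\lambda_j\le\lambda=1.
\]
We write $D=Q^{-1}$.

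The next lemma is the Cauchy--Schwarz inequality in a Bargmann--Fock space \cite{Bar}, written in coordinates.

\begin{lemma}\label{lem:kernel}
Let $\eta$ be a bounded random vector in $\R^m$ and $w$ a bounded random variable.
Let $(\eta',w')$ be an independent copy of $(\eta,w)$. For $0\le\nu<1$,
\[
\bigl(\E\,w\,e^{\nu\|\eta\|^2/2}\bigr)^2\le\det(I-\nu^2B)^{-1/2}\ \E\,ww'\cosh\langle\eta,D\eta'\rangle .
\]
\end{lemma}

\begin{proof}
For a multi-index $\alpha$ put $a_\alpha=\E\,w\eta^\alpha$ and $\ell_\alpha=\prod_j\lambda_j^{\alpha_j}$.
Boundedness allows termwise integration of power series. By independence,
\[
\E\,ww'\cosh\langle\eta,D\eta'\rangle
=\sum_{|\alpha|\text{ even}}\frac{a_\alpha^2}{\alpha!\,\ell_\alpha^{1/2}}
\ \ge\ \sum_\beta\frac{a_{2\beta}^2}{(2\beta)!\,\ell_\beta}.
\]
On the other hand, $\E\,we^{\nu\|\eta\|^2/2}=\sum_\beta(\nu/2)^{|\beta|}a_{2\beta}/\beta!$.
The claim follows from the Cauchy--Schwarz inequality, because
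\[
\sum_\beta\Bigl(\frac\nu2\Bigr)^{2|\beta|}\frac{(2\beta)!\,\ell_\beta}{(\beta!)^2}
=\prod_{j=1}^m\sum_{k\ge0}\binom{2k}{k}\Bigl(\frac{\nu^2\lambda_j}{4}\Bigr)^k
=\prod_{j=1}^m(1-\nu^2\lambda_j)^{-1/2}.\qedhere
\]
\end{proof}

We now prove \eqref{eq:exp}.
Replacing $\xi$ by $r\xi$ and $\nu$ by $\nu/r$, we may take $r=1$. We may also assume $M(1)<\infty$.
Write $Q\xi=\rho\,\omega$ with $\rho=\|Q\xi\|$ and $\|\omega\|=1$; on the event $\rho=0$ let $\omega$ be a fixed unit vector.
Thus $\xi=\rho D\omega$.
For $N>0$ put
\[
\eta=\sqrt\rho\,\omega\,\ind(\rho\le N),\qquad
w=e^{\nu\rho/2}\,\ind(\rho\le N),\qquad
S=\E w^2=\E\,we^{\nu\|\eta\|^2/2}.
\]
Let primes denote an independent copy, and let $t=\langle\omega,D\omega'\rangle$.
Since $D$ is symmetric,
\[
\rho t=\langle\omega',\xi\rangle,\qquad\rho't=\langle\omega,\xi'\rangle .
\]
The Cauchy--Schwarz inequality for the power series of $\cosh$ gives
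$\cosh^2(\sqrt{\rho\rho'}\,t)\le\cosh(\rho t)\cosh(\rho't)$. Hence
\[
ww'\cosh\langle\eta,D\eta'\rangle
\le\tfrac12\,w'^2\cosh\langle\omega',\xi\rangle+\tfrac12\,w^2\cosh\langle\omega,\xi'\rangle .
\]
The vector $\omega'$ has unit length, and $(\omega',w')$ is independent of $\xi$.
Therefore $\E\,w'^2\cosh\langle\omega',\xi\rangle\le SM(1)$. The second term obeys the same bound.
Lemma~\ref{lem:kernel} now gives $S^2\le\det(I-\nu^2B)^{-1/2}\,SM(1)$, that is,
\[
\E\,e^{\nu\rho}\ind(\rho\le N)\le\det(I-\nu^2B)^{-1/2}M(1).
\]
Letting $N\to\infty$ completes the proof. \qed

\subsection{Proof of Theorems~\ref{th:gauss} and~\ref{th:lin}}

Apply \eqref{eq:exp} with $\nu=r\sqrt\mu$, and then Markov's inequality.
For $x>0$, $r>0$ and $0<\mu<1$ this gives
\begin{equation}\label{eq:key}
\P\Bigl(\|Q\xi\|\ge\frac{x+\log M(r)+L(\mu)}{r\sqrt\mu}\Bigr)\le e^{-x}.
\end{equation}
Under (g), $\log M(r)\le r^2/2$ for $r\le g$.
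As in the Gaussian case, we use the elementary inequality
\begin{equation}\label{eq:log}
-\log(1-t)-t\le\frac{t^2}{2(1-|t|)},\qquad|t|<1.
\end{equation}
It implies
\[
L(\mu)\le\Phi(\mu):=\frac{\mu p}{2}+\frac{\mu^2v^2}{4(1-\mu)}.
\]
For $\mu=\mu(x)$ we have $\mu/(1-\mu)=2\sqrt x/v$ and $2x=\mu(v\sqrt x+2x)$. Consequently
\begin{equation}\label{eq:ident}
2\Phi(\mu)=\mu\,(p+v\sqrt x),
\qquad
2x+2\Phi(\mu)=\mu\,z^2(B,x)=R^2(x).
\end{equation}

If $x\le x_c$, take $\mu=\mu(x)$ and $r=R(x)\le g$.
By \eqref{eq:ident}, the threshold in \eqref{eq:key} is at most $r/\sqrt\mu=z(B,x)$. This proves \eqref{eq:gauss}.

The bounds \eqref{eq:xc} follow from $\sqrt{2x}\le R(x)\le z(B,x)\le\sqrt p+\sqrt{2x}$ at $x=x_c$.
Since $v^2\le p$, we also have
\begin{equation}\label{eq:R}
R^2(x)=2x+2\sqrt x\ \frac{p+v\sqrt x}{v+2\sqrt x}\le2x+2\sqrt x\ \frac pv .
\end{equation}
This gives the last assertion of Theorem~\ref{th:gauss}.

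If $x\ge x_c$, take $r=g$ and $\mu=\mu(x_c)=g^2/z_c^2$.
By \eqref{eq:ident} at $x_c$, the threshold in \eqref{eq:key} is at most $(x-x_c+g^2)\,z_c/g^2$. This is \eqref{eq:lin}.

For \eqref{eq:closed}, put $y=x+g^2/2$ and take $r=g$ and $\sqrt\mu=1/(1+h)$ with $h=\sqrt{p/(2y)}$. We have
\[
L(\mu)\le\frac{\mu p}{2(1-\mu)}\le\frac{\mu p}{2(1-\sqrt\mu)}.
\]
So the threshold in \eqref{eq:key} is at most
\[
\frac1g\Bigl\{y(1+h)+\frac p{2h}\Bigr\}=\frac{y+\sqrt{2py}}{g}=\frac g2+\frac xg+\sqrt{p\,(1+2x/g^2)},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{th:opt}}

The upper bound in \eqref{eq:opt} is \eqref{eq:key} at a minimizer of \eqref{eq:zg}.

For the lower bound, let $z=z_g(B,x)$. Since $L(\mu)\ge\mu p/2$, we have $z^2\ge z_\infty^2(B,x)>p$.
The function
\[
t(\mu)=2L'(\mu)=\sum_j\frac{\lambda_j}{1-\mu\lambda_j}
\]
increases continuously from $p$ to $\infty$ on $[0,1)$. Hence there is $\mu\in(0,1)$ such that
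\[
\sigma^2\,t(\mu)=z^2,\qquad\text{where }\ \sigma^2=\max\{1,\ z\sqrt\mu/g\}.
\]
Put $r=z\sqrt\mu/\sigma^2=\min\{g,z\sqrt\mu\}$ and $J=\mu\,t(\mu)/2-L(\mu)\ge0$.
Then
\[
rz\sqrt\mu=\sigma^2r^2=\mu\,t(\mu),
\qquad
(\sigma^2-1)r^2=(\sigma^2-1)g^2 .
\]
The pair $(r,\mu)$ is admissible in \eqref{eq:zg}, so
\begin{equation}\label{eq:xJ}
x\ge rz\sqrt\mu-\frac{r^2}2-L(\mu)=\frac{(\sigma^2-1)g^2}{2}+J.
\end{equation}
Take $\xi=\varepsilon\sigma\gamma$ from Example~\ref{ex:sparse}. By Lemma~\ref{lem:lower},
\[
\P\bigl(\|Q\xi\|\ge z\bigr)=\delta_\sigma\,\P\bigl(\|Q\gamma\|^2\ge t(\mu)\bigr)
\ge c_0\,(1-e^{-g^2/2})\,\frac{e^{-(\sigma^2-1)g^2/2-J}}{1+J}.
\]
Together with \eqref{eq:xJ}, this proves \eqref{eq:opt}.

It remains to locate the transition. Consider \eqref{eq:zg} without the constraint $r\le g$.
For fixed $\mu$, the unique optimal $r$ is given by $r^2=2x+2L(\mu)$, and the squared value is $2\{x+L(\mu)\}/\mu$.
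The derivative of this value in $\mu$ has the sign of $\mu L'(\mu)-L(\mu)-x$.
The function $\mu L'-L$ increases strictly from $0$ to $\infty$.
So the unconstrained problem has a unique minimizer, and it satisfies
\[
\mu L'(\mu)-L(\mu)=x,\qquad r^2=2\mu L'(\mu),\qquad z_\infty^2(B,x)=2L'(\mu).
\]
The constrained minimum is attained, so it equals $z_\infty(B,x)$ exactly when this $r$ is at most $g$.
That is equivalent to $\mu\le\mu_\circ$, and hence to $x\le x_\circ$. The formula for $z_\circ$ is the case $\mu=\mu_\circ$. \qed

\subsection{Proof of Theorem~\ref{th:exact}}

In the normalization of Section~\ref{sec:norm}, $T$ is the exit time from a bounded ellipsoid.
Thus $0<T<\infty$ almost surely, and $QW_T$ is a unit vector.
For $s>0$ define a probability measure on the unit sphere by
\[
\pi_s(A)=\Lambda_B(s)\,\E\,e^{-s^2T/2}\,\ind(QW_T\in A).
\]
It is invariant under $\omega\mapsto-\omega$.

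\begin{lemma}\label{lem:wald}
For every unit vector $\theta$,
\begin{equation}\label{eq:wald}
\int\cosh\bigl(s\langle\theta,D\omega\rangle\bigr)\,\pi_s(d\omega)=\Lambda_B(s).
\end{equation}
\end{lemma}

\begin{proof}
The martingale $e^{-s^2t/2}\cosh(s\langle\theta,W_t\rangle)$ is bounded up to time $T$.
By optional stopping, its expectation at $T$ equals $1$. Now use $W_T=D(QW_T)$.
\end{proof}

The kernel in \eqref{eq:wald} is symmetric in $\theta$ and $\omega$.
This lets us use $\pi_s$ in two ways: as a law of test directions, which gives the upper bound, and as the law of the extremal vector.

\paragraph{Proof of (i).}
Let $s=rz$ and $h(y)=\int\cosh(r\langle\omega,y\rangle)\,\pi_s(d\omega)$.
Then $h\ge1$ and $\E h(\xi)\le M(r)$.
If $\rho=\|Qy\|\ge z$, then $y=\rho D\theta$ for a unit vector $\theta$, and \eqref{eq:wald} gives
\[
h(y)=\int\cosh\bigl(r\rho\langle\theta,D\omega\rangle\bigr)\,\pi_s(d\omega)\ge\Lambda_B(s).
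\]
Markov's inequality for $h(\xi)-1$ proves \eqref{eq:brown}.

Now let $\omega\sim\pi_s$, and let $\varepsilon$ be an independent Bernoulli variable with mean $\delta\in[0,1]$. Put
\begin{equation}\label{eq:extr}
\xi=\varepsilon zD\omega,
\qquad
F(u)=\E\cosh\langle u,zD\omega\rangle .
\end{equation}
This $\xi$ is symmetric, and
\[
\P(\|Q\xi\|\ge z)=\delta,
\qquad
\E e^{\langle u,\xi\rangle}=1+\delta\{F(u)-1\}.
\]
By \eqref{eq:wald}, $F=\Lambda_B(s)$ on the sphere $\|u\|=r$. Also, $F$ is nondecreasing along rays from the origin.
Hence $M(r)=1+\delta\{\Lambda_B(s)-1\}$, and \eqref{eq:brown} is an equality.
As $\delta$ runs through $[0,1]$, $M(r)$ takes every value in $[1,\Lambda_B(s)]$.

\paragraph{Proof of (ii).}
The upper bound is \eqref{eq:brown} with $r=g$. For the lower bound put
\[
a=g^2/2,\qquad\kappa=1+2/a,\qquad\Lambda=\Lambda_B(gz),\qquad\delta=\frac{e^a-1}{\Lambda-1},
\]
and consider \eqref{eq:extr} with $s=gz$. Note that $z_*^2=\kappa p+\kappa^2g^2$.
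We have to show that $\delta\le1$ and that $\xi$ satisfies (g).

\begin{lemma}\label{lem:max}
If $z\ge z_*$, then $F(u)\le\Lambda\exp\{\kappa(\|u\|^2/2-a)\}$ for $\|u\|\le g$.
\end{lemma}

\begin{proof}
Let $\mathcal A=\sum_j\lambda_j\,\partial^2/\partial u_j^2$ and $H(u)=\exp\{\kappa(\|u\|^2/2-a)\}$.
Since $\|Q(zD\omega)\|=z$, we have $\mathcal AF=z^2F$. For $\|u\|<g$,
\[
\mathcal AH=(\kappa p+\kappa^2u^\top Bu)\,H<z_*^2H\le z^2H.
\]
Let $K>0$ be the maximum of $F/H$ on the closed ball $\|u\|\le g$.
Suppose that it is attained at an interior point. Then $KH-F$ has a local minimum equal to $0$ there, so at that point
\[
0\le\mathcal A(KH-F)<z^2(KH-F)=0,
\]
a contradiction.
Hence the maximum is attained on the sphere, where $F=\Lambda$ and $H=1$.
\end{proof}

At $u=0$ the lemma gives $\Lambda\ge e^{\kappa a}>e^a$, so $\delta<1$.
Fix a unit vector $\theta$ and put
\[
f(t)=\frac{F(\sqrt{2t}\,\theta)-1}{\Lambda-1},\qquad0\le t\le a.
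\]
Condition (g) in the direction $\theta$ is the inequality
\begin{equation}\label{eq:goal}
f(t)\le\frac{e^t-1}{e^a-1},\qquad0\le t\le a.
\end{equation}
We use two facts about $f$.
It is a power series in $t$ with nonnegative coefficients and $f(0)=0$, so $f(t)/t$ is nondecreasing.
Also, $F\le\Lambda$ implies $(F-1)/(\Lambda-1)\le F/\Lambda$, so Lemma~\ref{lem:max} gives $f(t)\le e^{\kappa(t-a)}$.

Let $t_0=1/\kappa=a/(a+2)<a$.
The inequality $\tanh(a/2)\le a/2$ is equivalent to $1-e^{-a}\le2t_0$. Therefore
\begin{equation}\label{eq:t0}
e^{\kappa(t_0-a)}=e^{-1-a}=\frac{1-e^{-a}}{e\,(e^a-1)}\le\frac{t_0}{e^a-1}.
\end{equation}
For $t\le t_0$ we obtain $f(t)\le tf(t_0)/t_0\le t/(e^a-1)$, which implies \eqref{eq:goal}.
For $t_0\le t\le a$ it is enough to show that
\[
e^{\kappa(t-a)}\le\frac{e^t-1}{e^a-1}.
\]
As functions of $e^t$, the left side is convex and the right side is affine.
The inequality holds at $t_0$ by \eqref{eq:t0}, and it is an equality at $a$. So it holds on $[t_0,a]$.
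This proves \eqref{eq:goal}, and \eqref{eq:exact} follows.

\paragraph{Proof of (iii).}
The upper bound follows from (i).
Here $D=I$, so $\pi_s$ is the uniform law on the sphere for every $s$.
By \eqref{eq:wald}, $F(u)=\Lambda_B(z\|u\|)$ for all $u$.
Thus the vector \eqref{eq:extr} satisfies (g) exactly when $\delta\{\Lambda_B(rz)-1\}\le e^{r^2/2}-1$ for all $r\le g$.
The largest such $\delta\in[0,1]$ is the stated value. \qed

\subsection{Proof of Corollary~\ref{cor:gamma}}

Write $z=z(B,x)$ and $R=R(x)$. In \eqref{eq:key} take $\mu=\mu(x)$ and $r=R/(1+bR)<1/b$.
By \eqref{eq:subgamma}, $\log M(r)\le rR/2$. By \eqref{eq:ident}, $x+L(\mu)\le R^2/2$.
So the threshold in \eqref{eq:key} is at most
\[
\frac{1}{\sqrt\mu}\Bigl(\frac{R^2}{2r}+\frac R2\Bigr)=z\Bigl(1+\frac{bR}2\Bigr).
\]
This gives the first term of \eqref{eq:Delta}. The bound on $R^2$ is \eqref{eq:R}.

The bound $L\le\Phi$ and the identities \eqref{eq:ident} remain true if $v$ is replaced throughout by a larger number $\bar v$. So does the argument just given.
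Let $\epsilon=(b^2x)^{1/3}$ and $\bar v=\max\{v,\ \epsilon p/(2\sqrt x)\}$, and mark the resulting quantities by a bar.
Then $\bar z^2\le z^2+\epsilon p\le(1+\epsilon)z^2$. Since $\bar\mu\le2\sqrt x/\bar v$,
\[
\bar R^2=2x+\bar\mu\,(p+\bar v\sqrt x)\le4x\,(1+1/\epsilon).
\]
Using $b\sqrt x=\epsilon^{3/2}$, we get
\[
\bar z\Bigl(1+\frac{b\bar R}2\Bigr)\le z\bigl\{\sqrt{1+\epsilon}+\epsilon(1+\epsilon)\bigr\}\le z\Bigl(1+\frac32\epsilon+\epsilon^2\Bigr).
\]
This gives the second term of \eqref{eq:Delta}. \qed

\section{Bounds for Bernoulli vector sums}\label{sec:bern}

Consider $\xi=\sum_{i=1}^n\Psi_i(Y_i-\theta_i)$, where the $\Psi_i\in\R^d$ are fixed and the $Y_i$ are independent Bernoulli variables with means $\theta_i$.

\begin{theorem}\label{th:bern}
Let $V^2\ge\Var(\xi)$, $B=QV^2Q^\top$ and $w^*=\max_i\|V^{-1}\Psi_i\|>0$. For every $x>0$,
\[
\P\Bigl(\|Q\xi\|\ge\bigl\{1+\Delta(w^*/3,x)\bigr\}\,z(B,x)\Bigr)\le e^{-x}.
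\]
\end{theorem}

\begin{proof}
The variables $Z_i=\langle u,V^{-1}\Psi_i\rangle(Y_i-\theta_i)$ are independent and centered. They satisfy $|Z_i|\le w^*\|u\|$ and $\sum_i\E Z_i^2\le\|u\|^2$.
Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, Bernstein's classical estimate gives, for $w^*\|u\|<3$,
\[
\log\E e^{Z_i}\le\E Z_i^2\sum_{k\ge2}\frac{(w^*\|u\|)^{k-2}}{k!}\le\frac{\E Z_i^2}{2(1-w^*\|u\|/3)}.
\]
Summing over $i$ yields \eqref{eq:subgamma} with $b=w^*/3$, and Corollary~\ref{cor:gamma} applies.
\end{proof}

Theorem 3.2 of \cite{Sp} assumes $V^2\ge2\Var(\xi)$, which costs a factor $\sqrt2$ in the quantile.
Here the factor tends to $1$ as $w^*\sqrt x\to0$, uniformly in $Q$.

\section{Frobenius loss of the empirical covariance}\label{sec:frob}

Let $\widehat\Sigma=n^{-1}\sum_{i=1}^nX_iX_i^\top$ for an i.i.d.\ sample from $\mathcal N(0,\Sigma)$ in $\R^d$, with $\Sigma\ne0$. In this section
\begin{equation}\label{eq:pvl}
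p=(\tr\Sigma)^2+\tr\Sigma^2,\qquad
v^2=2\bigl\{(\tr\Sigma^2)^2+\tr\Sigma^4\bigr\},\qquad
\lambda=2\|\Sigma\|^2,
\end{equation}
and $\Delta$ is computed from \eqref{eq:mu} and \eqref{eq:Delta} with these values.

\begin{theorem}\label{th:frob}
For all $n$, $d$ and $x>0$,
\[
\P\Bigl(n\|\widehat\Sigma-\Sigma\|_{\rm Fr}^2\ge\bigl\{1+\Delta(\sqrt{2/n},x)\bigr\}^2\bigl(p+2v\sqrt x+2\lambda x\bigr)\Bigr)\le e^{-x}.
\]
\end{theorem}

\begin{proof}
We work in the space of symmetric matrices with the Frobenius scalar product.
Write $X_i=\Sigma^{1/2}\gamma_i$ with independent standard Gaussian vectors $\gamma_i$. Put
\[
\xi=n^{-1/2}\sum_{i=1}^n(\gamma_i\gamma_i^\top-I),\qquad QU=\Sigma^{1/2}U\Sigma^{1/2},\qquad V^2=2\,\mathrm{Id}.
\]
Then $Q\xi=\sqrt n\,(\widehat\Sigma-\Sigma)$.
If $\Sigma$ has eigenvalues $s_i$, then $B=2Q^2$ has eigenvalues $2s_is_j$, $i\le j$. This gives \eqref{eq:pvl}.
Let $b=\sqrt{2/n}$, and let $U$ be symmetric with eigenvalues $u_j$ and $\|U\|_{\rm Fr}<1/b$. By \eqref{eq:log},
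\[
\log\E\exp\langle U,V^{-1}\xi\rangle=\frac n2\sum_j\bigl\{-\log(1-bu_j)-bu_j\bigr\}\le\frac{\|U\|_{\rm Fr}^2}{2(1-b\|U\|_{\rm Fr})}.
\]
It remains to apply Corollary~\ref{cor:gamma}.
\end{proof}

The reduction in this proof is the one used in \cite[Theorem 4.1]{Sp}.
For $\Sigma=I_d$, that theorem requires $d(d+1)<n/8$ and has a relative correction of order at least $d/\sqrt n$.
Theorem~\ref{th:frob} has no condition on $d$. Its correction is at most $\{(x+d\sqrt x)/n\}^{1/2}$, and it tends to zero whenever $x/n\to0$.
The result is one-sided and uses only \eqref{eq:subgamma}. Two-sided bounds that exploit the finer structure of $\widehat\Sigma$ are given in \cite{PNS}.

\appendix

\section{A lower deviation bound for Gaussian quadratic forms}\label{sec:app}

The following lemma is proved by Cram\'er's change of measure. We include the proof because we need a constant that does not depend on the eigenvalues.
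We use Yamazato's theorem \cite{Ya}: every self-decomposable law on $\R$ is unimodal.
Gamma laws are self-decomposable, and this class is closed under convolutions and affine maps.

\begin{lemma}\label{lem:lower}
Let $Y=\sum_{j=1}^m\lambda_j\gamma_j^2$ with $0<\lambda_j\le1$ and independent standard normal $\gamma_j$. For $0<\mu<1$ put
\[
L=-\frac12\sum_j\log(1-\mu\lambda_j),\qquad
t=\sum_j\frac{\lambda_j}{1-\mu\lambda_j},\qquad
J=\frac{\mu t}2-L .
\]
Then $\P(Y\ge t)\ge c_0\,e^{-J}/(1+J)$ for an absolute constant $c_0>0$.
\end{lemma}

\begin{proof}
Put $k_j=\mu\lambda_j/(1-\mu\lambda_j)$ and $s^2=\frac12\sum_jk_j^2$, and let
\[
X=\frac1{2s}\sum_jk_j(\gamma_j^2-1).
\]
Under the probability measure $e^{\mu Y/2-L}\,d\P$, the variable $\mu(Y-t)/2$ has the law that $sX$ has under $\P$. Hence
\begin{equation}\label{eq:tilt}
\P(Y\ge t)=e^{-J}\,\E\,e^{-sX}\ind(X\ge0).
\end{equation}
We have $\E X=0$, $\E X^2=1$ and $\E X^4=3+3s^{-4}\sum_jk_j^4\le15$.
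By H\"older's inequality $\E|X|\ge15^{-1/2}>1/4$, so $\E X_+=\E X_->1/8$.
Since $\E X_\pm\le1/16+\P(\pm X>1/16)^{1/2}$, we get $\P(\pm X>1/16)>2^{-8}$.
Also $\P(|X|>10)\le15\cdot10^{-4}<2^{-9}$.
Thus each of the intervals $[-10,-1/16]$ and $[1/16,10]$ has probability at least $2^{-9}$.

By Yamazato's theorem $X$ has a unimodal density.
This density is at least $c_1=2^{-9}/10$ at some point of each of the two intervals, and hence on all of $[0,1/16]$. Therefore
\[
\E\,e^{-sX}\ind(X\ge0)\ge c_1\int_0^{1/16}e^{-sy}\,dy\ge\frac{c_1}{16+s}.
\]
Finally, $k-\log(1+k)\ge k^2/\{2(1+k)\}$ for $k\ge0$, and $k_j\le\sqrt2\,s$. So
\[
J=\frac12\sum_j\bigl\{k_j-\log(1+k_j)\bigr\}\ge\frac{s^2}{2(1+\sqrt2\,s)}.
\]
For $s\ge1$ the right side is at least $s/5$. In all cases $16+s\le17(1+J)$, and \eqref{eq:tilt} gives the claim with $c_0=c_1/17$.
\end{proof}

\end{document}
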